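# Comparison of Linear Networks Across Time Domains: Exact Sparse Discretization with Randomly Placed Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling a continuous-time network generally couples each node to all others, so sparse discrete-time models are normally approximate. We show that sparse, randomly placed actuators can make such a model exact. We consider linear networks on graphs of bounded degree in which the coupling enters each node through its input channel. The matrices are arbitrary but fixed, and each node is actuated independently with probability $\rho$. We prove that the response to the data of one node can be confined exactly to a ball of radius $L$, except with probability at most $(1-\rho)^L$ times the number of input channels on the boundary of the ball. On graphs of subexponential growth, every $\rho>0$ therefore almost surely yields an exact sparse model with a local hold. On a Cayley graph with growth rate $\gamma$, the critical density for confinement in all networks is exactly $1-1/\gamma$. For bounded matrices and subexponential growth, the hold can be taken arbitrarily close to the zero-order hold. Lastly, on infinite graphs of subexponential growth, every finite-range model almost surely admits a local piecewise polynomial interpolation if and only if the state matrix has no finitely supported left eigenvector.

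## I. Introduction

Power grids, vehicle formations, and thermal networks evolve in continuous time, whereas their control is usually planned in discrete time. Planning scales to large networks when the discrete-time model is *sparse*, that is, when the next state of each node depends only on nearby nodes. Its guarantees carry over unchanged to the plant when the model is *exact*.

These requirements conflict. The exponential of a sparse matrix is generally dense, so the zero-order hold (ZOH) model is exact but not sparse. The Euler model is sparse but not exact.

The notion of *system interpolation* of Pirastehzad and Besselink [1] suggests a way around this conflict. There, the input between sampling instants is chosen so as to make a discrete-time model exact. For a network, however, that input may depend on the state of every node, which only moves the dense coupling from the model into the hold. This paper asks whether the model and the hold can *both* be local when most nodes have no actuator.

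### A. Related Works

In [1], system interpolation is characterized by a rank condition and used for discretization and temporal logic control. The use of the intersample input to shape a sampled model goes back to generalized holds [2]. Neither work imposes locality.

Sparsity-preserving discretization is studied in [3]–[5], where the resulting models are approximate. Similarly, the spatial decay of optimal controllers [6], [7] gives locality up to a truncation error.

Exact confinement of responses is the basis of localized system level synthesis [8], where it enters as a feasibility condition on the plant. For a given region, it is a disturbance decoupling problem [9], for which graph conditions are known when the weights are generic [10]. A solution that works for all weights is to enclose the region in a wall of actuators. Sparse random actuators do not provide such walls: on $\mathbb Z^d$ with $d\ge2$, the unactuated nodes percolate when $\rho$ is small [11]. We know of no earlier result that guarantees confinement in this regime for arbitrary weights.

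Our probabilistic argument adapts an idea from matroid sampling [12], [13]: a random fraction $\rho$ of a spanning set removes, on average, at least a fraction $\rho$ of the remaining rank. Our lower bound uses the results of Lyons on trees [14], [15].

### B. Contributions

All results concern networks whose coupling enters through the input channels and whose matrices do not depend on the random placement.

First, we introduce *local system interpolation* and bound the probability that it fails at a given radius (Theorem 1). We assume neither controllability, genericity, nor spatial invariance. For a finite network, the radius is logarithmic in the number of nodes with high probability.

Second, we show that every positive density suffices on graphs of subexponential growth, and we determine the worst-case critical density on every infinite Cayley graph (Theorem 2).

Third, we show that exactness requires little effort. For bounded matrices, outside an event whose probability we bound explicitly, the correction to the ZOH input decays factorially in the radius (Theorem 3). The estimate involves no Gramian and no lower bound on the weights.

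Fourth, we treat *prescribed* models, such as the Euler model, and obtain piecewise polynomial interpolation as in [1]. On infinite graphs of subexponential growth, finitely supported left eigenvectors are the only obstruction (Theorem 4 and Corollary 2).

Section II states the problem and Section III collects the algebraic preliminaries. Sections IV–VI contain the results, Section VII gives examples, and Section VIII concludes.

### C. Notation

*Graphs.* Throughout, $\mathcal G$ is a connected undirected graph of bounded degree, with a finite or infinite node set $V$. We write $v'\sim v$ for adjacent nodes. The sets of nodes at distance at most $L$ and exactly $L$ from $o$ are $\mathbb B_L(o)$ and $\mathbb S_L(o)$. We put
$$
b(L)=\sup_{o\in V}|\mathbb B_L(o)|,\qquad \gamma=\lim_{L\to\infty}b(L)^{1/L},
$$
where the limit exists since $b$ is submultiplicative. The growth is *subexponential* if $\gamma=1$, as for $\mathbb Z^d$.

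*Operators.* We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\operatorname{col}$ for stacking. A vector indexed by a subset of $V$ is identified with its extension by zero. Eigenvectors may be complex.

## II. Problem Statement

We consider the network
$$
\Sigma_c:\quad \dot x_v=A_vx_v+B_v\Big(u_v+\sum_{v'\sim v}K_{vv'}x_{v'}\Big),\qquad v\in V, \tag{1}
$$
where $x_v$ and $u_v$ have dimension at most $q$. Compactly, $\dot x=A_cx+B_cu$, with $B_c=\operatorname{diag}(B_v)$ and $A_c=\operatorname{diag}(A_v)+B_cK$. The choice $B_v=I$ covers every matrix $A_c$ with the sparsity pattern of $\mathcal G$. Other choices cover, for instance, force-actuated mechanical networks.

Only the nodes of a set $\mathcal A\subset V$ carry actuators, and an input is *admissible* if it is supported in $\mathcal A$. Each node belongs to $\mathcal A$ independently with probability $\rho\in(0,1)$. The matrices in (1) are deterministic.

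For a sampling time $\tau>0$, we compare (1) with
$$
\Sigma_d:\quad x_d(i+1)=A_dx_d(i)+B_du_d(i), \tag{2}
$$
where $u_d(i)$ is admissible. Knowing (1) and $\mathcal A$, we seek a sparse model (2) whose trajectories the network reproduces exactly, with each actuator using only the sampled data of nearby nodes.

## III. Leakage from a Ball

Fix $o\in V$ and $L\ge1$, and omit $o$ from the notation for balls and spheres. For $1\le j\le L$, let $A^{(j)}$ be the principal submatrix of $A_c$ on $\mathbb B_{j-1}$. Let $K^{(j)}$ be the submatrix of $K$ with rows in $\mathbb S_j$ and columns in $\mathbb B_{j-1}$.

We set the states outside $\mathbb B_{L-1}$ to zero and apply an input $w$ on $\mathbb B_L$, which need not be admissible. This gives
$$
\dot x=Ax+Bw,\qquad y=Cx+Dw. \tag{3}
$$
Here $A=A^{(L)}$, $C=K^{(L)}$, $Bw$ is the restriction of $B_cw$ to $\mathbb B_{L-1}$, and $Dw$ is the restriction of $w$ to $\mathbb S_L$. We call $y$ the *leak*. It is the value of the bracket in (1) on $\mathbb S_L$. Hence, if $w$ is admissible and $y\equiv0$, then $(x,w)$ solves (1) on the whole graph.

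We identify the signal $\sum_iw_it^i/i!$ with the series $\sum_iw_iz^i$. A series with positive radius of convergence then represents an entire function of $t$, and integration becomes multiplication by $z$. For $x(0)=\xi$, system (3) reads $x=\xi+z(Ax+Bw)$, so that
$$
y=C(I-zA)^{-1}\xi+Gw,\qquad G=D+zC(I-zA)^{-1}B.
$$
Let $G_j$ collect the columns of $G$ that belong to $\mathbb S_j$. The next lemma shows that anything inside a sphere can be replaced by an input on that sphere.

**Lemma 1.** Let $1\le j\le L$, and let $\xi$ and $w$ be supported in $\mathbb B_{j-1}$. Then the leak of $(\xi,w)$ is $G_jf$, where
$$
f=K^{(j)}(I-zA^{(j)})^{-1}(\xi+zB_cw). \tag{4}
$$
In particular,
$$
G_{j-1}=G_jT_j, \tag{5}
$$
where $T_j$ is the restriction of $zK^{(j)}(I-zA^{(j)})^{-1}B_c$ to inputs on $\mathbb S_{j-1}$.

*Proof.* Take the state $(I-zA^{(j)})^{-1}(\xi+zB_cw)$, extended by zero, and the input $w-f$. This pair satisfies (1) on $\mathbb B_{j-1}$. The bracket in (1) vanishes on $\mathbb S_j$ by (4), and it vanishes trivially at all farther nodes. The leak of $(\xi,w-f)$ is therefore zero, and linearity gives the claim. ∎

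Let $\mathcal O$ be the ring of real rational functions without a pole at $z=0$. It contains the entries of $G$ and $T_j$, and it is a local principal ideal domain. Denote by $\operatorname{gen}M$ the least number of generators of a finitely generated $\mathcal O$-module $M$. We use two standard facts [16].

- **(F1)** Every generating set of $M$ contains one with $\operatorname{gen}M$ elements. This follows from Nakayama's lemma.
- **(F2)** Every submodule $M'\subset M$ satisfies $\operatorname{gen}M'\le\operatorname{gen}M$.

## IV. Local System Interpolation

By a *trajectory* we mean a solution $(x,u)$ of (1) with a continuous admissible input. A *datum at $o$* is a pair $(\xi,\eta)$ of a state and an admissible input value, both supported at $o$.

**Definition 1.** A trajectory is *$(o,L)$-confined* if $x$ vanishes outside $\mathbb B_{L-1}(o)$ and $u$ vanishes outside $\mathbb B_L(o)$.

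**Definition 2.** The network $\Sigma_c$ is a *local interpolator* of $\Sigma_d$, with finite radii $(L_o)_{o\in V}$, if every datum $(\xi,\eta)$ at every node $o$ has an $(o,L_o)$-confined trajectory on $[0,\tau]$ with
$$
x(0)=\xi,\qquad u_o(0)=\eta_o,\qquad x(\tau)=A_d\xi+B_d\eta. \tag{6}
$$
It is a *polynomial local interpolator* if, for every admissible $\eta'$ supported at $o$, this trajectory can be chosen polynomial with $u(0)=\eta$ and $u(\tau)=\eta'$. The radii are *locally finite* if each node lies in finitely many of the balls $\mathbb B_{L_o}(o)$.

Definition 2 forces the columns of $A_d$ and $B_d$ that belong to $o$ to be supported in $\mathbb B_{L_o-1}(o)$. Although it concerns one node and one step, it covers entire plans.

**Proposition 1.** Let $\Sigma_c$ be a local interpolator of $\Sigma_d$, and let $(x_d,u_d)$ solve (2). Suppose that the radii are locally finite, or that $(x_d,u_d)$ has finite support at each step. Then (1) has a solution with a piecewise continuous admissible input such that $x(i\tau)=x_d(i)$ for all $i$. On $[i\tau,(i+1)\tau)$, the pair $(x_v,u_v)$ depends only on the components of $x_d(i)$ and $u_d(i)$ at nodes $o$ with $v\in\mathbb B_{L_o}(o)$.

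For a polynomial local interpolator, if the same components of $u_d(i+1)$ are also used, each $(x_v,u_v)$ can be taken continuous and piecewise polynomial, with $u(i\tau)=u_d(i)$.

*Proof.* At each node, choose the trajectories of Definition 2 for a basis of the data and extend linearly. Split the data of step $i$ into their nodal components and add the corresponding trajectories. This sum is finite at each node, so it solves (1). By (6), it joins $x_d(i)$ to $x_d(i+1)$. The polynomial case is identical, with $\eta'$ taken from $u_d(i+1)$. ∎

For a finite network, a polynomial local interpolator is thus an interpolator in the sense of [1].

We now construct confined trajectories. In the setting of Section III, let $M_j$ be the $\mathcal O$-module generated by the columns of $G_j$. Let $N_j$ be generated by the columns of $G$ at the actuated nodes of $\mathbb S_j\cup\dots\cup\mathbb S_L$, with $N_{L+1}=0$. The inclusion $M_j\subset N_j$ means that these actuators can cancel the leak of any input on $\mathbb S_j$.

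**Proposition 2.** For $1\le j\le L$,
$$
\mathbb P(M_j\not\subset N_j)\le q|\mathbb S_L|(1-\rho)^{L-j+1}.
$$

*Proof.* For $j\le i\le L$, define
$$
r_i=\operatorname{gen}\big((M_i+N_{i+1})/N_{i+1}\big),\qquad r_i'=\operatorname{gen}\big((M_i+N_i)/N_i\big).
$$
Clearly, $r_L\le q|\mathbb S_L|$.

Condition on the actuators outside $\mathbb B_i$, which determine $N_{i+1}$. By (F1), we can select $r_i$ columns of $G_i$ that generate $M_i$ modulo $N_{i+1}$. The selection does not depend on the actuators in $\mathbb S_i$. Each selected column therefore belongs to an actuated node with probability $\rho$, in which case it lies in $N_i$. The other selected columns generate $M_i$ modulo $N_i$. It follows that
$$
\mathbb E\,r_i'\le(1-\rho)\,\mathbb E\,r_i.
$$

By (5), we have $M_{i-1}\subset M_i$, so (F2) gives $r_{i-1}\le r_i'$ for $i>j$. Iterating from $i=L$ inward yields $\mathbb E\,r_j'\le q|\mathbb S_L|(1-\rho)^{L-j+1}$. Since $M_j\not\subset N_j$ means $r_j'\ge1$, Markov's inequality completes the proof. ∎

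**Theorem 1.** Fix $o\in V$ and $L\ge1$. With probability at least
$$
1-q|\mathbb S_L(o)|(1-\rho)^L, \tag{7}
$$
every datum $(\xi,\eta)$ at $o$ has an $(o,L)$-confined trajectory on $[0,\infty)$ with $x(0)=\xi$ and $u_o\equiv\eta_o$.

In particular, let $V$ be finite, let $\delta\in(0,1)$, and let $L\ge\rho^{-1}\log(q|V|^2/\delta)$. With probability at least $1-\delta$, for every $\tau$, the network is a local interpolator of some $\Sigma_d$ with all radii equal to $L$.

*Proof.* By Proposition 2, we have $M_1\subset N_1$ with probability at least (7). By Lemma 1, the initial state $\xi$ and the constant input $\eta$ produce a leak $G_1f\in M_1$. This leak then equals $Gw$ for an admissible $w$ that has entries in $\mathcal O$ and vanishes at $o$. The input $u=\eta-w$ gives zero leak, which proves the first claim.

For finite $V$, the probability that some node fails is at most $q|V|^2e^{-\rho L}\le\delta$. If none fails, we choose the trajectories linearly in the data and define the columns of $A_d$ and $B_d$ by (6). ∎

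Blocking all paths from $o$ to $\mathbb S_L$ leads to a bound in terms of the number of such *paths*. The bound (7) only involves the number of their *endpoints*. On $\mathbb Z^d$ with $d\ge2$, the former is exponential in $L$ and the latter is polynomial. The resulting condition on $\rho$ is sharp.

**Theorem 2.** Let $\tau>0$.

1. If $\rho>1-1/\gamma$, then every network (1) on $\mathcal G$ is almost surely a local interpolator of some $\Sigma_d$. If $\rho>1-1/\gamma^2$, the radii can be taken locally finite. For $\gamma=1$, both conclusions hold for every $\rho>0$.
2. Let $\mathcal G$ be a Cayley graph of an infinite finitely generated group, and let $\rho<1-1/\gamma$. Then there is a network on $\mathcal G$, with $q=1$ and weights in $\{0,1\}$, that almost surely has a node $o$ with the following property. No trajectory that starts from the unit vector at $o$ has a finitely supported state at time $\tau$.

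*Proof.* To show 1), let $L_o$ be the least radius for which the event of Theorem 1 occurs. Then $\mathbb P(L_o>L)\le qb(L)(1-\rho)^L$, which tends to zero if $\gamma(1-\rho)<1$. Since $V$ is countable, all radii are almost surely finite, and (6) defines $\Sigma_d$. The expected number of balls $\mathbb B_{L_o}(o)$ that contain a given node is at most
$$
b(1)+\sum_{L\ge1}b(L+1)\sup_o\mathbb P(L_o>L), \tag{8}
$$
which is finite if $\gamma^2(1-\rho)<1$.

To show 2), we use two results of Lyons (see also [11]). First, $\mathcal G$ has a spanning tree whose branching number equals $\gamma$ [15]. Second, independent percolation on a locally finite tree almost surely has an infinite cluster if the retention probability exceeds the reciprocal of the branching number [14].

Root this tree. Let $\dot x_v=u_v$ at the root, and let $\dot x_v=u_v+x_{v'}$ elsewhere, where $v'$ is the parent of $v$. Retain the edge from $v$ to its parent when $v\notin\mathcal A$. Since $1-\rho>1/\gamma$, there is almost surely a descending ray $o=v_0,v_1,\dots$ with $v_i\notin\mathcal A$ for all $i\ge1$. Every trajectory that starts from the unit vector at $o$ satisfies
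$$
x_{v_i}(\tau)=\int_0^\tau\frac{(\tau-t)^{i-1}}{(i-1)!}\,x_o(t)\,\mathrm dt,\qquad i\ge1.
$$
If these values vanish for all $i>i_0$, then $(\tau-t)^{i_0}x_o(t)$ is orthogonal to every polynomial on $[0,\tau]$. Hence $x_o\equiv0$, which contradicts $x_o(0)=1$. ∎

**Remark 1.** Part 2) places no restriction on the input, so even a centralized hold cannot give a model with finitely supported columns. The factor $(1-\rho)^L$ in (7) is also optimal. For the chain $\dot x_v=u_v+x_{v-1}$ on $\mathbb Z$, confinement fails whenever the nodes $o+1,\dots,o+L$ are all unactuated. △

## V. Discretization by Local Interpolation

Theorem 1 says nothing about the size of the input, and cancellation through weak links or nonminimum-phase zeros can be very expensive. We now show that a random placement is likely to allow a cheap cancellation. We assume
$$
\|A_c\|\le1,\qquad\|B_c\|\le1,\qquad\|K\|\le1. \tag{9}
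$$
If the blocks in (1) are uniformly bounded, this only fixes the units of time and input.

We first give a quantitative version of the sampling step in Proposition 2.

**Lemma 2.** Let $H=\bigoplus_vH_v$ be an orthogonal sum of real Hilbert spaces over finitely many nodes. Let $\Pi$ be the projection onto the summands with $v\in\mathcal A$, and let $E\subset H$ be a fixed closed subspace of finite codimension $r$. Then there is a random closed subspace $E'$ with
$$
\mathbb E\operatorname{codim}E'\le(1-\rho/2)\,r,
$$
in which every $w$ can be written as $w=p+e$ with
$$
p\in\operatorname{Im}\Pi,\qquad e\in E,\qquad\|p\|+\|e\|\le4\rho^{-1/2}\|w\|.
$$

*Proof.* Let $P$ be the projection onto $E^\perp$, and let $Q$ be the restriction of $P\Pi$ to $E^\perp$. Then $Q$ is symmetric with eigenvalues in $[0,1]$. As $\mathbb E\,\Pi=\rho I$, we have $\mathbb E\operatorname{tr}Q=\rho r$.

Let $E_1$ be spanned by the eigenvectors of $Q$ with eigenvalue at least $\rho/2$. Since $\operatorname{tr}Q\le\dim E_1+\rho r/2$, the subspace $E'=E\oplus E_1$ satisfies the bound on the codimension.

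For $w\in E'$, put $p=\Pi Q^{-1}Pw$, with the inverse taken on $E_1$. Then $Pp=Pw$, so $e=w-p\in E$. Moreover,
$$
\|p\|^2=\langle Q^{-1}Pw,Pw\rangle\le2\|w\|^2/\rho.
$$
Thus $\|p\|+\|e\|\le(1+2\sqrt{2/\rho})\|w\|\le4\rho^{-1/2}\|w\|$. ∎

Lemma 2 needs a subspace of finite codimension to start from. We will obtain one from inputs that cancel only finitely many Taylor coefficients of the leak. For $\sigma\in(0,1)$, we define the norm $\|w\|_\sigma^2=\sum_i|w_i|^2\sigma^{2i}$ on real series. We let $H_j$ be the Hilbert space of inputs on $\mathbb S_j$ with $\|w\|_\sigma<\infty$.

**Lemma 3.** In (3), let $n=q|\mathbb B_L|$, $\nu=n+1$, and $j<L$. Suppose that every $w\in H_j$ has an admissible $u$, supported in $\mathbb B_L\setminus\mathbb B_j$, with
$$
Gu\equiv G_jw\pmod{z^\nu},\qquad\|u\|_\sigma\le\|w\|_\sigma. \tag{10}
$$
Then $H_j$ has a closed subspace of codimension at most $17n^3$ in which every $w$ has an admissible $u$, supported in $\mathbb B_L\setminus\mathbb B_j$, with
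$$
Gu=G_jw,\qquad\|u\|_{\sigma/4}\le\|w\|_\sigma. \tag{11}
$$

*Proof.* Let $e$ be the constant unit input in one scalar channel of $\mathbb S_j$, and let $u$ satisfy (10) for $w=e$. Drive (3) from rest with $e-u$. The Taylor coefficients obey
$$
x_{i+1}=Ax_i+B(e-u)_i,
$$
and those of the leak vanish for $i<\nu$. For $1\le i\le\nu$, let $u^{[i]}$ consist of the terms of $u$ of degree less than $i$. Then
$$
G(e-u^{[i]})=z^iC(I-zA)^{-1}x_i.
$$

The state dimension is at most $n$, so there is a nontrivial relation $\sum_{i=1}^\nu c_ix_i=0$. We normalize it by $\sum_i|c_i|\sigma^{\nu-i}=1$ and define
$$
\chi=\sum_{i=1}^\nu c_iz^{\nu-i},\qquad \bar u=\sum_{i=1}^\nu c_iz^{\nu-i}u^{[i]}.
$$
These satisfy
$$
G\bar u=\chi\,Ge,\qquad\|\bar u\|_\sigma\le1,\qquad\deg\chi\le n. \tag{12}
$$
By Cauchy's estimate, $|\chi(z_0)|\ge1/\nu$ at some point $z_0$ with $|z_0|=\sigma$.

Divide $[\sigma/2,3\sigma/4]$ into $\nu$ equal intervals. One of their midpoints, say $s$, has distance at least $\sigma/(8\nu)$ from the modulus of every zero $\zeta$ of $\chi$. For $|z|=s$, the ratio $|z-\zeta|/|z_0-\zeta|$ is at least $1/(24\nu)$ if $|\zeta|\le2\sigma$, and at least $1/3$ otherwise. Consequently,
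$$
|\chi(z)|\ge(24\nu)^{-\nu}\qquad\text{for }|z|=s.
$$

Put $\mu=4\nu^2$. Consider the scalar series $\omega$ with $\|\omega\|_\sigma<\infty$ for which $\omega/(z^\mu\chi)$ is holomorphic in $|z|<\sigma$. They form a closed subspace of codimension at most $\mu+n\le17n^2$. By the Cauchy–Schwarz inequality, $|\omega|\le2\|\omega\|_\sigma$ on $|z|=s$. The Schwarz lemma then gives
$$
\sup_{|z|\le\sigma/4}|\omega/\chi|\le2^{1-\mu}(24\nu)^\nu\|\omega\|_\sigma\le n^{-1/2}\|\omega\|_\sigma,
$$
where we used $\log_2(24\nu)\le3\nu$ and $1+\frac12\log_2n\le\nu^2$. By (12), the input $(\omega/\chi)\bar u$ has the same leak as $\omega e$, and its norm $\|\cdot\|_{\sigma/4}$ is at most $n^{-1/2}\|\omega\|_\sigma$.

There are at most $n$ channels in $\mathbb S_j$. Taking the direct sum of their subspaces and applying the Cauchy–Schwarz inequality proves the lemma. ∎

**Theorem 3.** Suppose that (9) holds. Fix $o\in V$ and $k\ge1$, and put $L=3k+1$ and $n=q|\mathbb B_L(o)|$. With probability at least
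$$
1-20n^3(1-\rho/2)^k, \tag{13}
$$
every datum $(\xi,\eta)$ at $o$ has an $(o,L)$-confined trajectory, depending linearly on the datum, with $x(0)=\xi$, $u_o\equiv\eta_o$, and
$$
|u(t)-\eta|\le2\,\frac{t^k}{k!}\,e^{20t/\sqrt\rho}\,|\operatorname{col}(\xi,\eta)|\qquad\text{for all }t\ge0. \tag{14}
$$

*Proof.* Take $\sigma=\sqrt\rho/5$ and $\nu=n+1$. By (9), multiplication by $T_j$ maps $H_{j-1}$ into $H_j$ with norm at most
$$
\sigma/(1-\sigma)\le\sqrt\rho/4. \tag{15}
$$
Call a closed subspace of $H_j$ *approximately cancellable* if each of its elements has an admissible $u$, supported in $\mathbb B_L\setminus\mathbb B_j$, that satisfies (10). Call it *exactly cancellable* if the same holds with (11).

We first move one sphere inward. Let $E_j\subset H_j$ be cancellable in either sense, have finite codimension, and depend only on the actuators outside $\mathbb B_j$. Conditionally on these actuators, we apply Lemma 2 and put
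$$
E_{j-1}=\{w\in H_{j-1}:T_jw\in E_j'\}.
$$
For $w\in E_{j-1}$, write $T_jw=p+e$ as in Lemma 2, and let $u_e$ be the input associated with $e\in E_j$. By (5), the admissible input $p+u_e$ reproduces the leak $G_{j-1}w$ in the required sense. Since $\|p\|_{\sigma/4}\le\|p\|_\sigma$, its relevant norm is at most $\|p\|_\sigma+\|e\|_\sigma$. By (15), this is at most $\|w\|_\sigma$.

Hence $E_{j-1}$ is cancellable in the same sense as $E_j$. It depends only on the actuators outside $\mathbb B_{j-1}$, and
$$
\mathbb E\operatorname{codim}E_{j-1}\le(1-\rho/2)\,\mathbb E\operatorname{codim}E_j. \tag{16}
$$

The subspace $z^\nu H_L$ is approximately cancellable with $u=0$, and its codimension is at most $n\nu\le2n^2$. We apply (16) $k$ times. By Markov's inequality, all of $H_{2k+1}$ is approximately cancellable, except with probability at most $2n^2(1-\rho/2)^k$.

On this event, Lemma 3 provides an exactly cancellable subspace of $H_{2k+1}$ of codimension at most $17n^3$. We condition on the actuators outside $\mathbb B_{2k+1}$ and apply (16) another $k$ times. Altogether, all of $H_{k+1}$ is exactly cancellable with probability at least (13).

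It remains to treat a datum $(\xi,\eta)$. By Lemma 1, its leak is $G_{k+1}f$, where $f$ is given by (4) with $j=k+1$ and $w=\eta$. Each multiplication by $A^{(k+1)}$ extends a support by at most one edge, so $f=z^k\tilde f$ for a series $\tilde f$. By (9), the coefficients of $\tilde f$ have norm at most $|\xi|+|\eta|$. Therefore, $\|\tilde f\|_\sigma\le2\beta$, where $\beta=|\operatorname{col}(\xi,\eta)|$.

Among the admissible inputs on $\mathbb B_L\setminus\mathbb B_{k+1}$ with $G\tilde u=G_{k+1}\tilde f$, let $\tilde u$ minimize $\|\tilde u\|_{\sigma/4}$. This input is linear in the datum, and its coefficients satisfy $|\tilde u_i|\le2\beta(4/\sigma)^i$. The input $u=\eta-z^k\tilde u$ gives zero leak, and
$$
|u(t)-\eta|\le2\beta\sum_{i\ge0}\Big(\frac4\sigma\Big)^i\frac{t^{k+i}}{(k+i)!}\le2\beta\,\frac{t^k}{k!}\,e^{4t/\sigma}.
$$
This is (14). ∎

The bounds (13) and (14) are uniform over all networks that satisfy (9), including uncontrollable ones. They also combine into a bound for the whole network, even an infinite one.

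**Corollary 1.** Suppose that $\gamma=1$ and that (9) holds, and let $\tau,\varepsilon>0$. Almost surely, $\Sigma_c$ is a local interpolator, with locally finite radii, of a model $\Sigma_d$ with the following properties. The matrix $[A_d\ \ B_d]$ differs from that of the ZOH model by at most $\varepsilon$ in norm. For square-summable data, the interpolating input satisfies
$$
\sup_{0\le t<\tau}|u(i\tau+t)-u_d(i)|\le\varepsilon\,|\operatorname{col}(x_d(i),u_d(i))|.
$$

*Proof.* Fix $k_0\geq1$, and let $k_o$ be the least $k\ge k_0$ for which the event of Theorem 3 occurs at $o$. Since $\gamma=1$, the bound (13) shows that $\mathbb P(k_o>k)$ decays exponentially, uniformly in $o$. By (8), the radii $L_o=3k_o+1$ are almost surely finite and locally finite.

Each node lies in at most $b(3k+1)$ balls of radius $3k+1$. We sum the corrections (14) over the nodes with $k_o=k$, using the Cauchy–Schwarz inequality, and then sum over $k$. The map from the data to the total correction at any time in $[0,\tau]$ thus has norm at most
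$$
\varepsilon_0=2e^{20\tau/\sqrt\rho}\sum_{k\ge k_0}b(3k+1)^{1/2}\,\frac{\tau^k}{k!}.
$$
By variation of constants, the two models differ by at most $\tau e^\tau\varepsilon_0$. Both bounds tend to zero as $k_0\to\infty$. ∎

## VI. Local Interpolation for Control Synthesis

So far, the model has been an outcome of the construction. In synthesis, one may want to prescribe it. We say that $\Sigma_d$ has *range $R$* if the blocks of $A_d$ and $B_d$ vanish between nodes at distance greater than $R$. The Euler model has range one, and the deadbeat model $A_d=0$, $B_d=0$ has range zero.

**Theorem 4.** Fix $o\in V$, $R\ge0$, and $k\ge1$, and put $L=R+3k$ and $n=q|\mathbb B_L(o)|$. Suppose that no left eigenvector of $A_c$ is supported in $\mathbb B_L(o)$. Then the following holds with probability at least $1-2n(1-\rho)^k$. For every $\tau>0$, all states $\xi,\xi'$, and all admissible $\eta,\eta'$, each supported in $\mathbb B_R(o)$, there is an $(o,L)$-confined polynomial trajectory of degree at most $2n+1$ with
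$$
x(0)=\xi,\quad u(0)=\eta,\quad x(\tau)=\xi',\quad u(\tau)=\eta'. \tag{17}
$$

*Proof.* Put $j=R+2k$, and let $\mathcal X_p$ be the space of states supported in $\mathbb B_p$. We call the actuators in $\mathbb B_L\setminus\mathbb B_j$ *outer*. Let $\mathcal V$ be the space of initial states of (3) from which a smooth input on the outer actuators keeps the leak at zero for all $t\ge0$. By Lemma 1 and Proposition 2, we have $\mathcal X_j\subset\mathcal V$, except with probability at most $n(1-\rho)^k$. We condition on outer actuators for which this inclusion holds.

A smooth solution with zero leak stays in $\mathcal V$. Thus, each $x\in\mathcal V$ has an outer input value $u$ with $Ax+Bu\in\mathcal V$ and $Cx+Du=0$. For $x\in\mathcal X_{j-1}$, we can take $u=0$. Choosing such values on a basis of $\mathcal V$ that extends a basis of $\mathcal X_{j-1}$ gives a linear map $F$ with
$$
A_F\mathcal V\subset\mathcal V,\qquad(C+DF)\mathcal V=0,\qquad F\mathcal X_{j-1}=0,
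$$
where $A_F=A+BF$. For every admissible $w$ supported in $\mathbb B_j$, the system
$$
\dot x=A_Fx+Bw \tag{18}
$$
evolves in $\mathcal V$, and $(x,Fx+w)$ is $(o,L)$-confined.

For $1\le i\le k$, put $W_i=\mathbb S_p\cup\mathbb S_{p+1}$, where $p=R+2i-1$. Let $\mathcal R_i$ be the smallest $A_F$-invariant subspace that contains the columns of $B$ at all nodes of $W_i$. We claim that
$$
\mathcal X_p\subset\mathcal R_i. \tag{19}
$$
For $x\in\mathcal X_p$, we have $A_Fx=A^{(p+1)}x+B_cK^{(p+1)}x$, and the last term lies in $\mathcal R_i$. Hence $\mathcal R_i\cap\mathcal X_p$ is invariant under $A^{(p+1)}$, and it contains the columns of $B$ at $\mathbb S_p$.

If this subspace were proper in $\mathcal X_p$, a left eigenvector $\psi$ of $A^{(p+1)}$ would annihilate it. Then $\psi_vB_v=0$ for all $v\in\mathbb S_p$. By (1), the extension of $\psi$ by zero would be a left eigenvector of $A_c$, contrary to the assumption. This proves (19), which implies
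$$
\mathcal X_R\subset\mathcal R_1\subset\dots\subset\mathcal R_k.
$$

Let $\mathcal N_i$ be the reachable subspace of (18) from the actuators in $W_i\cup\dots\cup W_k$, with $\mathcal N_{k+1}=0$. Given $\mathcal N_{i+1}$, select a basis of $\mathcal R_i$ modulo $\mathcal N_{i+1}$ among the vectors $A_F^lh$, where $l\ge0$ and $h$ is a column of $B$ at a node of $W_i$. Each selected vector lies in $\mathcal N_i$ with probability at least $\rho$. Iterating as in Proposition 2, we find that the expected dimension of $\mathcal R_1$ modulo $\mathcal N_1$ is at most $n(1-\rho)^k$. Thus $\mathcal X_R\subset\mathcal N_1$, except with at most this probability.

On the remaining event, restrict (18) to its reachable subspace from all actuators in $\mathbb B_j$. This subspace contains $\xi$ and $\xi'$. By the Brunovský form [17], a linear feedback and linear changes of coordinates turn the restriction into integrator chains of length at most $n$, together with inputs that have no effect.

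For a chain of length $\kappa$, the values of $(x,w)$ at $0$ and $\tau$ prescribe the derivatives of orders $0,\dots,\kappa$ of its output at both ends. Hermite interpolation meets these conditions with degree at most $2\kappa+1$, and the other inputs are interpolated linearly. We obtain a polynomial solution of (18) that joins $(\xi,\eta)$ to $(\xi',\eta')$. Since $F\xi=F\xi'=0$, the input $u=Fx+w$ satisfies (17). ∎

**Corollary 2.** Let $\mathcal G$ be infinite with $\gamma=1$, and let $\tau>0$. The following statements are equivalent.

1. The matrix $A_c$ has no finitely supported left eigenvector.
2. Almost surely, $\Sigma_c$ is a polynomial local interpolator, with locally finite radii, of every $\Sigma_d$ of finite range.

*Proof.* To show that 1) implies 2), fix $R$. At each node, take the least $k$ for which the event of Theorem 4 occurs. The resulting radii have uniform exponential tails, so by (8) they are almost surely finite and locally finite. For a model of range $R$, apply (17) with $\xi'=A_d\xi+B_d\eta$. There are only countably many values of $R$.

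To show the converse, let $\psi A_c=\lambda\psi$ with $\psi\ne0$ finitely supported. With positive probability, the support of $\psi$ contains no actuator. Every trajectory then satisfies $\psi x(\tau)=e^{\lambda\tau}\psi x(0)$, so a model with $A_d=0$ is not interpolated. ∎

**Remark 2.** With the interpolation of Proposition 1 fixed, $x_v$ is a polynomial on each sampling interval, and its coefficients are linear in the nearby planned data. Nonnegativity of a univariate polynomial on an interval has an exact semidefinite description [18]. An affine constraint on $x_v$ can therefore be imposed at *all* times by linear matrix inequalities in these data alone, regardless of what is planned elsewhere. Unlike Theorem 3, Theorem 4 gives no bound on the input. △

## VII. Examples

**Example 1 (Cancellation without a wall).** Consider
$$
\dot x_0=0,\qquad\dot x_1=x_0+u_1,\qquad\dot x_2=x_0,\qquad\dot x_3=x_1+x_2,
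$$
where the rest of the network is driven only by $x_3$. No actuator lies on the path $0\to2\to3$. Nevertheless, if only $x_0$ is initially nonzero, the input $u_1=-2x_0$ gives $x_1=-x_2$ and hence $x_3\equiv0$. Theorem 1 supplies the corresponding cancellation for arbitrary weights.

**Example 2 (A regular placement can fail).** On $\mathbb Z^2$, let $\dot x_v=\sum_{v'\sim v}(x_{v'}-x_v)+u_v$. Actuate every node whose first coordinate is even. Along a confined trajectory, the sums $y_l=\sum_j\sin(\pi j/2)\,x_{(j,l)}$ are finite and satisfy
$$
\dot y_l=y_{l-1}-4y_l+y_{l+1}.
$$
Starting from the unit vector at $(1,0)$, we obtain $y_l^{(l)}(0)=1$ for every $l\ge0$, which contradicts confinement. Thus, this placement of density $1/2$ fails, while a random placement of any positive density succeeds almost surely.

**Example 3 (Swing dynamics).** On $\mathbb Z^d$, let
$$
\dot\theta_v=\omega_v,\qquad\dot\omega_v=-a_v\omega_v+\sum_{v'\sim v}k_{vv'}(\theta_{v'}-\theta_v)+u_v,
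$$
with arbitrary $a_v$ and nonzero $k_{vv'}$. A left eigenvector with components $(\alpha_v,\beta_v)$ and eigenvalue $\lambda$ satisfies $\alpha_v=(\lambda+a_v)\beta_v$.

Suppose that it has finite support. Take a node $v$ with $\beta_v\ne0$ and maximal first coordinate, and let $v'$ be its neighbor with larger first coordinate. The eigenvector equation for $\theta_{v'}$ gives $\beta_vk_{vv'}=0$, which is impossible.

By Corollary 2, for every $\rho>0$ and every sampling time, the network is almost surely a polynomial local interpolator of its own Euler model. The same holds for the deadbeat model, so a local initial error can be removed in one sampling period without affecting any node outside a finite ball.

## VIII. Conclusion

We extended system interpolation to networks by requiring the model and the hold to be local. For coupling through the input channels and fixed matrices, we showed that random actuators of any positive density make this possible on graphs of subexponential growth. On Cayley graphs, the worst-case critical density is $1-1/\gamma$. Under subexponential growth, bounded networks need only an arbitrarily small correction to the ZOH input. On infinite graphs of such growth, every finite-range model can be prescribed almost surely exactly when there are no finitely supported left eigenvectors.

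The holds constructed here use the network matrices exactly. Uncertain or nonlinear coupling, as well as the critical case $\rho=1-1/\gamma$, is left open.
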